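\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PT}{\mathrm{PT}}
\newcommand{\tgt}{\mathrm{tgt}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp Risk and Width Bounds for Early-Stopped Fine-tuning\\ of Transformers with Non-random Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pretrained transformers are usually adapted to a new task by a short run of gradient descent. Sun and Raskutti bounded the resulting mean squared error by $\mathcal O(N^{-1/2})$ for $N$ samples, at an unspecified large width and for pretrained weights very close to a Gaussian draw. We prove a finite-width bound for deep transformers with arbitrary pretrained weights of bounded operator norm. For activations such as GELU, a Gaussian head, and a task in a ball of the pretrained tangent space, the error at width $n$ is $\mathcal O(\varrho_N^2+1/N)+\tilde{\mathcal O}(1/n)$, where $\varrho_N$ is the critical radius of the Neural Tangent Kernel (NTK). The constants do not depend on the sequence length, and the term $1/n$ cannot be improved beyond logarithms. Error $\varepsilon$ thus needs width $\tilde{\mathcal O}(1/\varepsilon)$, a scaling previously known for two-layer networks at random initialization. In the wide setting of Sun and Raskutti, with inputs of dimension $d$, we improve the rate to $N^{-1/2-1/(2d+2)}$ without assuming any eigenvalue decay. The stopping time can be chosen by hold-out validation.
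\end{abstract}

\section{Introduction}
Many supervised language tasks are now solved by taking a pretrained transformer, training it briefly on labelled examples, and stopping before it overfits. Sun and Raskutti \cite{SR} analysed this procedure by combining the NTK \cite{jacot} with the theory of early stopping \cite{RWY}. Their main theorem bounds the mean squared error by $\mathcal O(N^{-1/2})$ once the width $n$ is large enough. The width threshold is not given, and the proof ties it to the smallest eigenvalue of a kernel matrix. The pretrained weights lie within $\mathcal O(n^{-1/2})$ of a Gaussian draw, and the stopping time is not computable. How wide does the model have to be, what must be true of the pretrained weights, and what rate is then attained?

We address these questions for the same regression problem and the same algorithm, full-batch gradient descent with learning rate of order $1/n$. Our contributions are as follows.
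\begin{enumerate}
\item We bound the risk at every width by the critical radius of the pretrained NTK, an approximation error, and a term $\tilde{\mathcal O}(\kappa^2)$ (Theorem \ref{main}). The number $\kappa$ is defined by backward passes at the pretrained weights. Neither Gaussian weights nor a full-rank kernel matrix is assumed. The underlying linearization error does not grow with the number of steps (Lemma \ref{linlemma}).
\item We show that the term $\kappa^2$ is necessary, for every learning rate, stopping rule and sample size (Theorem \ref{lower}).
\item We prove that $\kappa^2=\tilde{\mathcal O}(1/n)$ for \emph{any} norm-bounded backbone with a new Gaussian head, and also for pretraining that stays near a Gaussian draw (Lemma \ref{head}). These include the two regimes of \cite{SR}.
\item For the stationary kernel of \cite{SR} we obtain an exponent strictly better than $1/2$ (Corollary \ref{stat}). We also justify hold-out stopping and prove the eigenvalue-dependent rate anticipated in \cite{SR} (Section \ref{practice}).
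\end{enumerate}

\section{RELATED WORK}
\paragraph{Early stopping theory.}
For a fixed kernel, early-stopped gradient descent is well understood \cite{YRC,RWY}, and it attains the minimax rates of \cite{CDV}. Our treatment of the linearized model follows this literature.

\paragraph{Kernel view of neural networks.}
Consider targets in a ball of the reproducing kernel Hilbert space (RKHS), for which $\tau$ steps give risk of order $1/\tau$. For two-layer networks at random initialization, Nguyen and M\"ucke \cite{NM} need width $\tilde{\mathcal O}(\tau)$ times a polynomial in the dimension, and \cite{NM2} adds an adaptive stopping rule. For deep smooth networks, the best result we know is that of Zhou et al.\ \cite{Zhou}. It treats fully connected networks at random initialization, has squared linearization error $\tilde{\mathcal O}(\tau^4/n)$, and needs width $\tilde{\mathcal O}(\tau^5)$. See \cite{ZhouReLU} for ReLU networks.

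We obtain squared linearization error $\tilde{\mathcal O}(1/n)$ and width $\tilde{\mathcal O}(\tau)$ at any fixed depth, with attention and non-random weights. The papers just cited allow general source conditions and use the infinite-width kernel. We use the kernel of the pretrained model, which need not have a limit. Remark \ref{compare} compares the two conventions.

Boix-Adser\`a and Littwin \cite{BL} determine the worst-case linearization error for models of curvature $\kappa$, and their bound is informative up to time $1/\kappa$. By using the independence of the label noise, we allow times up to $1/\kappa^2$, apart from logarithms.

\paragraph{Fine-tuning and stability.}
Kernel behaviour in fine-tuning is derived in \cite{Malladi} from an assumption relating the two tasks, and in \cite{Afzal} from an explicit penalty. Bounding a network Hessian by the $\ell_\infty$ norms of back-propagated signals is an idea of Liu, Zhu and Belkin \cite{LZB}. Operator-norm neighbourhoods appear in \cite{Ban}, and length-independent smoothness bounds for shallow transformers in \cite{Arda}. Stability of gradient descent is used for shallow networks in \cite{RK}. We apply stability to a Hessian rather than to the loss, using the dyadic decomposition of Bousquet, Klochkov and Zhivotovskiy \cite{BKZ}.

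\section{BASIC SETUP AND PRELIMS}
\subsection{Statistical framework}
We observe i.i.d.\ pairs $(X_i,Y_i)$, $i\le N$, with
\[
X_i\sim P,\qquad Y_i=f_{\tgt}(X_i)+w_i,\qquad \E[w_i\mid X_i]=0 .
\]
An input $x\in\mathcal X\subset\R^{T\times d_0}$ is a sequence of $T$ tokens. The pretrained parameter $\theta_{\PT}\in\R^p$ is independent of the sample, and we condition on it. Put $f_{\PT}=f(\theta_{\PT},\cdot)$ and $g=f_{\tgt}-f_{\PT}$. We write $\|\cdot\|_2$ for the $L^2(P)$ norm, and $\|\cdot\|$ for Euclidean and operator norms.

\subsection{Network Structure}
The network has nodes $Z^1,\dots,Z^L\in\R^{T\times n}$, with rows $Z_t^l$. The first is the embedding $Z^1=xW^E+\mathbf 1b^\top$. Each later node is obtained from earlier ones by one of the following operations.
\begin{itemize}
\item An affine map $ZW+\mathbf 1b^\top$, with $W\in\R^{n\times n}$ full or diagonal and the bias optional.
\item A sum $Z+Z'$.
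\item Attention, $\operatorname{softmax}(QK^\top/n)V$, where $Q,K,V$ are earlier nodes. The softmax acts on rows and may be causally masked.
\item Normalization of each row, $z\mapsto z_c/(\|z_c\|^2/n+\epsilon_0)^{1/2}$, where $z_c$ is $z$ minus its mean and $\epsilon_0>0$.
\item An entrywise activation $\phi(Z)$.
\end{itemize}
The output is $f(\theta,x)=\sum_t\pi_t\langle v,Z^L_t\rangle+b_0$ for a fixed probability vector $\pi$. We call $v$ the \emph{head} and the other parameters the \emph{backbone}. Multi-head attention, residual connections and LayerNorm are compositions of these operations, so the transformers of \cite{SR}, with their $1/n$ attention scaling, are included. We measure parameters by
\[
\|\theta\|_\star=\max\bigl\{\|W\|,\ \|W^E\|/\sqrt n,\ \|b\|/\sqrt n,\ \|v\|\bigr\}\le\|\theta\|,
\]
where the maximum runs over all weight matrices and biases.

\subsection{Neural Tangent Kernel}
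Let $\Phi(x)=n^{-1/2}\nabla_\theta f(\theta_{\PT},x)$ and $\K_{\PT}(x,x')=\langle\Phi(x),\Phi(x')\rangle$. The distance from $g$ to the ball of radius $R$ in the RKHS of $\K_{\PT}$ is
\[
a_R=\min_{\|u\|\le R}\|g-\langle u,\Phi\rangle\|_2 .
\]
Let $\delta^l=\partial f/\partial Z^l$ be the signal back-propagated to node $l$. Fix $\gamma\in(0,1)$, put $\Lambda=\log(8Np/\gamma)$, and define the \emph{curvature index}
\begin{equation}
\kappa(\theta,x)=\frac1{\sqrt n}+\sum_{l\text{ activation}}\ \sum_{t=1}^T\|\delta_t^l(\theta,x)\|_\infty,
\qquad \kappa=\|\kappa(\theta_{\PT},\cdot)\|_{L^\Lambda(P)} .
\end{equation}
It is small when no single hidden unit has much influence on the output.

\subsection{Early stopping}
Starting from $\theta_0=\theta_{\PT}$, we run
\begin{equation}\label{gd}
\theta_{s+1}=\theta_s-\frac{\eta}{nN}\sum_{i=1}^N\bigl(f(\theta_s,X_i)-Y_i\bigr)\nabla_\theta f(\theta_s,X_i),
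\end{equation}
and write $f_s=f(\theta_s,\cdot)$. The same iteration for the model $f_{\PT}+\sqrt n\langle\theta-\theta_{\PT},\Phi\rangle$ produces $f_s^{\lin}$.

For a bounded kernel $\K$, let $S_\K$ be its integral operator on $L^2(P)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The critical radius is given by
\begin{equation}
\varrho_N^2(\K)=\inf\Bigl\{\lambda>0:\ \sum_j\min\{\lambda_j,\lambda\}\le N\lambda^2\Bigr\},\qquad \varrho_N=\varrho_N(\K_{\PT}).
\end{equation}
The inequality in braces holds for all $\lambda\ge\varrho_N^2(\K)$, and $\varrho_N^2(\K)\le(\tr S_\K/N)^{1/2}$.

\section{THEORETICAL GUARANTEES}
\subsection{Assumptions}\label{ass}
\begin{assumption}
All tokens have norm at most $B$, $|w_i|\le\sigma$, and $\sup_x|g(x)|\le R$.
\end{assumption}
Bounded inputs and labels are also assumed in \cite{SR}.
\begin{assumption}
$\|\theta_{\PT}\|_\star\le B$.
\end{assumption}
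Nothing is assumed about the pretraining data, loss or optimizer.
\begin{assumption}
Either \textup{(a)} $\phi'$ is bounded and Lipschitz, or \textup{(b)} $\phi\in C^3$ and $\phi',\phi'',\phi'''$ are bounded.
\end{assumption}
Case (a) is the condition of \cite{SR}. Case (b) covers GELU, SiLU and $\tanh$.

Lemma \ref{net} in the appendix gives $\sup_x\|\Phi(x)\|\le G$, where $G\ge1$ depends only on $L,B,\epsilon_0,\phi$. We fix $0<\eta\le G^{-2}$. The constants $C,C_0,C_1,\dots$ depend only on $L,B,\epsilon_0,\phi,R,\sigma,\eta$. In particular they do not depend on $n,N,T,d_0,P$ or $\gamma$.

\subsection{Fine-tuning}
For a sufficiently large constant $C_0$, set
\begin{equation}\label{lam}
\lambda_*=\varrho_N^2+a_R^2+\frac{\log(e/\gamma)}N+C_0\,\omega,\qquad
\omega=\begin{cases}\kappa&\text{in case (a)},\\ \Lambda^6\kappa^2&\text{in case (b)}.\end{cases}
\end{equation}

\begin{lemma}[Network linearization]\label{linlemma}
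Under the assumptions of Section \ref{ass}, for each integer $1\le\tau\le1/\lambda_*$, with probability at least $1-\gamma$,
\[
\max_{s\le\tau}\|f_s-f_s^{\lin}\|_2^2\le C\omega .
\]
\end{lemma}

\begin{theorem}\label{main}
Under the assumptions of Section \ref{ass}, for each integer $1\le\tau\le1/\lambda_*$ we have $\|f_\tau-f_{\tgt}\|_2^2\le C/\tau$ with probability at least $1-\gamma$. At $\tau_*=\lfloor1/\lambda_*\rfloor$, with the same probability,
\begin{equation}
\|f_{\tau_*}-f_{\tgt}\|_2^2\le C\Bigl(\varrho_N^2+a_R^2+\frac{\log(e/\gamma)}N+\omega\Bigr).
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
Write $\theta=\theta_{\PT}+u/\sqrt n$ and $F_i(u)=f(\theta,X_i)-f_{\PT}(X_i)$.
\begin{enumerate}
\item On bounded sets, the second derivative of $F_i$ is $\mathcal O(\kappa)$. In case (b) so is the third.
\item The linearized path stays bounded. Changing one label $Y_j$ moves it by $\mathcal O(\nu_j)$, where $\sum_j\nu_j^2\le C$.
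\item The true path solves a fixed-point equation. The main obstacle to contraction is the matrix $H=N^{-1}\sum_iw_i\nabla^2F_i(u)$, for which $\tau\|H\|$ must be small. The trivial bound $\|H\|\le C\kappa$ settles case (a).
\item Case (b) needs cancellation in $H$, although $u$ depends on the noise. We show that $\|H\|=\tilde{\mathcal O}(\kappa/\sqrt N)$ at any random point that is stable in the sense of Step 2, and that this bound makes the next fixed-point iterate stable. Each round multiplies the failure probability by a power of $N$. We can afford this because we iterate on whole paths, so that about $\log N$ rounds suffice.
\end{enumerate}
The complete proof is in Appendix \ref{appA}.
\end{proof}

In case (b), the dependence on $\kappa$ is optimal up to logarithms.

\begin{theorem}\label{lower}
Let $\phi$ satisfy \textup{(a)}, vanish at $0$, and not be affine on $(-1,1)$. There is $c=c(\phi)>0$ with the following property. For every $n\ge3$ there are a distribution $P$ and a one-block transformer backbone with $\|\cdot\|_\star\le1$ such that every head $v$ gives $\kappa=n^{-1/2}+|v_3|$, and there is a task $g=\langle u,\Phi\rangle$ with $\|u\|=1$ for which
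\[
\|f_s-f_{\tgt}\|_2^2\ge c\,v_3^2
\]
for all training sets, all learning rates and all $s\ge0$.
\end{theorem}

\begin{remark}
Taking $v=\mu\mathbf e_3$ with $n^{-1/2}\le\mu\le1$ gives risk at least $c\kappa^2/4$. The choice $\mu=1$ shows that large width alone does not guarantee consistency. For $v\sim\mathcal N(0,I/n)$, the risk is at least $0.4c/n$ with probability at least $1/2$.
\end{remark}

\section{Specific fine-tuning settings}
\subsection{An arbitrary backbone with a linear head}
\begin{lemma}\label{head}
Let $\theta^\circ$ consist of any fixed backbone with $\|\cdot\|_\star\le B$ and a head $v\sim\mathcal N(0,\sigma_v^2I/n)$, where $2\sigma_v\le B$. With probability at least $1-e^{-\Lambda}-e^{-n/2}$, we have $\|\theta^\circ\|_\star\le B$, and every $\theta_{\PT}$ with $\|\theta_{\PT}\|_\star\le B$ satisfies
\[
\kappa\le C\sqrt\Lambda\,\bigl(n^{-1/2}+\|\theta_{\PT}-\theta^\circ\|_\star\bigr).
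\]
\end{lemma}

Substituting this into Theorem \ref{main} gives the next result.

\begin{corollary}\label{width}
Assume Section \ref{ass} with case \textup{(b)}. Let $\theta^\circ$ be as in Lemma \ref{head}, and suppose $\|\theta_{\PT}-\theta^\circ\|_\star\le\rho$. With probability at least $1-2\gamma-e^{-n/2}$,
\[
\|f_{\tau_*}-f_{\tgt}\|_2^2\le C\Bigl(\varrho_N^2+a_R^2+\frac{\log(e/\gamma)}N+\Lambda^7\Bigl(\frac1n+\rho^2\Bigr)\Bigr).
\]
\end{corollary}
The case $\rho=0$ is full fine-tuning with a new head. The backbone may be far from its own initialization. Theorem \ref{lower} shows that the order $1/n$ is sharp for this class.

\subsection{The stationary kernel}
The task may also be described by a kernel other than $\K_{\PT}$.

\begin{lemma}\label{transfer}
Let $\K$ be a bounded continuous kernel with RKHS $\mathcal H$, and suppose $\|g\|_{\mathcal H}\le R$. Put
$\Delta=\|S_{\K_{\PT}}-S_\K\|+|\tr S_{\K_{\PT}}-\tr S_\K|$. Then
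\[
a_R^2\le R^2\Delta,\qquad \varrho_N^2\le3\max\{\varrho_N^2(\K),\Delta,1/N\}.
\]
\end{lemma}

\begin{remark}\label{compare}
Whenever $\Delta$ and $\kappa$ are $\tilde{\mathcal O}(n^{-1/2})$, width $\tilde{\mathcal O}(\tau^2)$ therefore suffices for targets in $\mathcal H$, already in case \textup{(a)}. This is the rate of kernel concentration proved and used in \cite{Zhou}, where the resulting width is $\tilde{\mathcal O}(\tau^5)$. We do not prove a rate for $\Delta$ for transformers.
\end{remark}

We now return to the setting of \cite[Theorem 1]{SR}. The architecture, $P$ and $d=Td_0$ are fixed, and $n\to\infty$. Pretraining starts from $\theta^\circ$, which has independent centred Gaussian weights of variance proportional to $1/\text{fan-in}$, and biases of constant variance. We start the LayerNorm gains at their usual value one, whereas the appendix of \cite{SR} draws them at random.

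As in \cite{SR}, which relies on \cite{Yang} for this, the NTK at $\theta^\circ$ is taken to converge pointwise in probability to a stationary kernel $\K$. The argument of \cite{SR} places $\theta_{\PT}$ within Euclidean distance $\mathcal O(n^{-1/2})$ of $\theta^\circ$. We need much less.

\begin{corollary}\label{stat}
In this setting, assume bounded tokens and noise, case \textup{(a)}, $\|g\|_{\mathcal H}\le R$, and $\sqrt{\log n}\,\|\theta_{\PT}-\theta^\circ\|_\star\to0$ in probability. For every $N$ and $\gamma$, and all sufficiently large $n$, with probability at least $1-2\gamma$,
\[
\|f_{\tau_*}-f_{\tgt}\|_2^2\le C\Bigl(\varrho_N^2(\K)+\frac{\log(e/\gamma)}N\Bigr).
\]
Moreover $\varrho_N^2(\K)\le C_d\,N^{-\frac12-\frac1{2d+2}}$, where $C_d$ also depends on $d$.
\end{corollary}

\section{Practical Insights}\label{practice}
\subsection{Hold-out stopping is enough}
The time $\tau_*$ involves unknown quantities, but they need not be estimated. Let $\tilde f_s$ be $f_{\PT}$ plus the function $f_s-f_{\PT}$ clipped to $[-R,R]$. Let $\widehat\tau$ minimize the squared error of $\tilde f_s$ on $N$ independent validation points, over the checkpoints $s\in\{0\}\cup\{2^k:0\le k\le\log_2N\}$.

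\begin{corollary}\label{hold}
Under the assumptions of Section \ref{ass}, with probability at least $1-2\gamma$,
\[
\|\tilde f_{\widehat\tau}-f_{\tgt}\|_2^2\le C\bigl(\lambda_*+N^{-1}\log\log(8N)\bigr).
\]
\end{corollary}

\subsection{Task specific convergence rate and width}
Take $\rho=0$ and $a_R=0$ in Corollary \ref{width}. The rate $N^{-1/2}$ then holds as soon as $n\ge\Lambda^7\sqrt N$.

Suppose further that $\K_{\PT}$ has eigenvalues $\lambda_j=\mathcal O(j^{-2\beta})$ with $\beta>1/2$. This is the decay fitted to pretrained kernels in \cite{SR}. Then $\sum_j\min\{\lambda_j,\lambda\}=\mathcal O(\lambda^{1-1/(2\beta)})$, so
\[
\|f_{\tau_*}-f_{\tgt}\|_2^2=\mathcal O\bigl(N^{-\frac{2\beta}{2\beta+1}}\bigr)
\qquad\text{whenever}\quad n\ge\Lambda^7N^{\frac{2\beta}{2\beta+1}} .
\]
This is the minimax rate for kernel classes with such decay \cite{CDV}. It is reached at a width sublinear in the sample size.

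\section{DISCUSSION}
Up to logarithms, the worst-case cost of fine-tuning a transformer instead of its linearization is $\kappa^2$. A new Gaussian head makes this cost $1/n$ for every norm-bounded backbone. Our constants can grow rapidly with depth, and the powers of $\Lambda$ are not optimized. The lower bound concerns the worst backbone, so particular models may do better. We do not know whether $\kappa$ can be replaced by $\kappa^2$ in case (a).

\appendix
\section{Theoretical Results}\label{appA}
\subsection{Concentration tools}
We use four known facts.
\begin{enumerate}
\item[(F1)] \emph{Bernstein's inequality.} Let $V_1,\dots,V_N$ be i.i.d.\ with $|V_i|\le b$ and $\E V_i^2\le b\,\E V_i$. With probability at least $1-2e^{-x}$, their average is within $\frac12\E V_1+cbx/N$ of $\E V_1$, where $c$ is absolute.
\item[(F2)] \cite[Theorem 14.1 and Corollary 14.5]{W}. Suppose the unit ball of an RKHS with eigenvalues $\lambda_j$ is uniformly bounded by $G$, and $t>0$ satisfies $(\frac2N\sum_j\min\{\lambda_j,t^2\})^{1/2}\le t^2/G$. With probability at least $1-c_1e^{-c_2Nt^2/G^2}$, every $h$ in the ball satisfies $\|h\|_2^2\le\frac2N\sum_ih(X_i)^2+t^2$.
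\item[(F3)] \cite[Theorem 3.4]{W}. A convex $b$-Lipschitz function of independent variables in $[-\sigma,\sigma]$ exceeds its mean by $t$ with probability at most $e^{-t^2/(16b^2\sigma^2)}$.
\item[(F4)] \cite[Theorem 7.1]{Tropp}. Symmetric $p\times p$ martingale differences with $\|D_j\|\le b_j$ satisfy $\Pr(\|\sum_jD_j\|\ge t)\le2p\,e^{-t^2/(8\sum_jb_j^2)}$.
\end{enumerate}

\subsection{Local smoothness of the network}
For arrays with $T$ rows, put $|Z|=\max_t\|Z_t\|$, with dual norm $|\delta|_*=\sum_t\|\delta_t\|$. Let $\bar Z^l=Z^l/\sqrt n$ and $\bar f=f/\sqrt n$. Then $\delta^l=\partial\bar f/\partial\bar Z^l$ and $\Phi=\nabla_\theta\bar f(\theta_{\PT},\cdot)$.

\begin{lemma}\label{net}
Let $\|\theta\|_\star,\|\theta'\|_\star\le B+1$ and $|x|,|x'|\le B$. Put $\rho=\|\theta-\theta'\|_\star+|x-x'|$. For an activation node $Z^l=\phi(Z^k)$, let $\chi^l=\phi'(Z^k(\theta',x'))-\phi'(Z^k(\theta,x))$. Then $\|\nabla_\theta\bar f(\theta,x)\|\le G$, $|\chi^l|\le C\sqrt n\rho$, and
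\begin{multline}\label{two}
\max_l|\delta^l(\theta',x')-\delta^l(\theta,x)|_*+\|\nabla_\theta\bar f(\theta',x')-\nabla_\theta\bar f(\theta,x)\|\\
\le C\rho+C\sum_{l\text{ activation}}\sum_t\|\chi_t^l\odot\delta_t^l(\theta,x)\|\le C\sqrt n\,\kappa(\theta,x)\,\rho .
\end{multline}
In case \textup{(b)}, also $\|D_\theta^3\bar f(\theta,x)\|\le Cn\,\kappa(\theta,x)$.
\end{lemma}

\begin{proof}
Treat $\bar f$ as node $L+1$, with $\delta^{L+1}=1$. Let $\psi_l$ be the map computing $\bar Z^l$ from its parents and parameters. We use the norms $|\cdot|$ and $\|\cdot\|_\star$.

\emph{Nodes other than activations.} For these, $\psi_l$ and its first three derivatives are bounded on bounded sets, uniformly in $n,T,d_0$. The embedding, affine, sum and output maps are sums of linear and bilinear maps of norm at most one. Normalization is an orthogonal projection followed by $z\mapsto z(\|z\|^2+\epsilon_0)^{-1/2}$, whose derivative bounds do not involve the dimension.

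Attention becomes $\operatorname{softmax}(\bar Q\bar K^\top)\bar V$. The scores are a bilinear map of norm one into the entrywise maximum norm. For a row $\mathsf p$ of the softmax, $D\mathsf p[a]=\mathsf p\odot(a-\langle\mathsf p,a\rangle\mathbf1)$. Differentiating this identity repeatedly bounds the first three derivatives from $\ell_\infty$ to $\ell_1$ by absolute constants. Finally, $\|\sum_t\mathsf p_t\bar V_t\|\le\|\mathsf p\|_1|\bar V|$.

\emph{Activations.} Here $\psi_l(\bar Z)=\phi(\sqrt n\bar Z)/\sqrt n$. Hence $|\psi_l(\bar Z)|\le|\phi(0)|+C|\bar Z|$ and, when the derivative exists,
\begin{equation}\label{act}
D^k\psi_l[a_1,\dots,a_k]=n^{(k-1)/2}\phi^{(k)}(\sqrt n\bar Z)\odot a_1\odot\dots\odot a_k .
\end{equation}

\emph{First derivatives.} Every node map has a bounded first derivative. By induction, each $\bar Z^l$ is bounded by $C$ and is $C$-Lipschitz in $(\theta,x)$. Likewise $|\delta^l|_*\le C$ and $\|\nabla_\theta\bar f\|\le G$. The bound on $\chi^l$ follows because $\phi'$ is Lipschitz.

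Back-propagation reads
\[
\delta^k=\sum_{l>k}(\partial_k\psi_l)^*\delta^l,\qquad \nabla_\theta\bar f=\sum_l(\partial_\theta\psi_l)^*\delta^l .
\]
Mark values at $(\theta',x')$ by a prime. Each summand changes by $(\partial\psi_l')^*(\delta'^l-\delta^l)+(\partial\psi_l'-\partial\psi_l)^*\delta^l$. The last term equals $\chi^l\odot\delta^l$ at an activation, and has dual norm at most $C\rho$ at any other node. Backward induction gives the first inequality of \eqref{two}. The second follows from $\|\chi_t^l\odot\delta_t^l\|\le|\chi^l|\,\|\delta_t^l\|_\infty$.

\emph{Third derivatives.} Take all derivatives in $\theta$ along unit directions. The chain rule and \eqref{act} give $|D^2\bar Z^l|\le C\sqrt n$. If $a$ denotes the arguments of $\psi_l$, then $D^3\bar Z^l=D\psi_l[D^3a]+\mathsf r^l$, where $\mathsf r^l$ is $D^3\psi_l[Da,Da,Da]$ plus three terms of the form $D^2\psi_l[D^2a,Da]$. Unrolling this recursion gives $D^3\bar f=\sum_l\langle\delta^l,\mathsf r^l\rangle$.

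At an activation, \eqref{act} and $\|y\odot z\|_1\le\|y\|\|z\|$ give $\|\mathsf r_t^l\|_1\le Cn$. The contribution is then at most $Cn\sum_t\|\delta_t^l\|_\infty$. At any other node $|\mathsf r^l|\le C\sqrt n$, and the contribution is at most $C\sqrt n$. The total is at most $Cn\,\kappa(\theta,x)$.
\end{proof}

Define $F(u,x)=f(\theta_{\PT}+u/\sqrt n,x)-f_{\PT}(x)$, so that $\nabla_uF=\nabla_\theta\bar f$ and $D_u^3F=n^{-1}D_\theta^3\bar f$. Let $r\le\sqrt n$ be a constant. For $\|u\|\le r$, \eqref{two} gives $\kappa(\theta_{\PT}+u/\sqrt n,x)\le C(1+r)\kappa(\theta_{\PT},x)$. Applying Lemma \ref{net} once more, we find that on $\{\|u\|\le r\}$
\begin{equation}\label{smooth}
\nabla F(\cdot,x)\text{ and, in case (b), }\nabla^2F(\cdot,x)\text{ are }C\kappa(\theta_{\PT},x)\text{-Lipschitz}.
\end{equation}

\subsection{The linearized path}\label{linear}
Fix $1\le\tau\le1/\lambda_*$. Then $\varrho_N^2\le1/\tau$, $a_R^2\le1/\tau$, $\tau\log(e/\gamma)\le N$ and $\kappa\sqrt\tau\le1$.

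Give $\R^N$ the inner product $N^{-1}\sum_iy_iy_i'$, with norm $\|\cdot\|_N$, and identify functions with their sample values. Write $\Phi_i=\Phi(X_i)$ and $Ju=(\langle\Phi_i,u\rangle)_i$. Put
\[
\hS=J^*J,\qquad\Sigma=\E\Phi(X)\Phi(X)^\top,\qquad A=I+\tau\hS,\qquad |u|_A^2=\|u\|^2+\tau\|Ju\|_N^2 .
\]
The nonzero eigenvalues of $\Sigma$ are the $\lambda_j$ of $\K_{\PT}$. Let $u^*$ attain $a_R$, and put $\bar g=g-\langle u^*,\Phi\rangle$.

\paragraph{The design.} Each of the following holds with probability at least $1-\gamma/8$:
\begin{equation}\label{design}
\max_i\kappa(\theta_{\PT},X_i)\le e\kappa,\quad I+\tau\Sigma\preceq CA,\quad\|\bar g\|_N^2\le\frac C\tau,\quad
\frac1N\sum_i\tau\Phi_i^\top(I+\tau\Sigma)^{-1}\Phi_i\le\frac{CN}\tau .
\end{equation}
The first follows from Markov's inequality, since $Ne^{-\Lambda}\le\gamma/8$. The second is (F2) with $t^2=C/\tau$, because $\sum_j\min\{\lambda_j,C/\tau\}\le CN/\tau^2$ for $C\ge1$. The third is (F1) for the bounded variables $\bar g(X_i)^2$. The fourth is (F1) for variables in $[0,\tau G^2]$ with mean $\sum_j\tau\lambda_j/(1+\tau\lambda_j)\le N/\tau$.

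Until the end of Appendix \ref{appA} we condition on a design satisfying \eqref{design}. The $w_i$ remain independent and centred. By \eqref{design},
\begin{equation}\label{nu}
\|\langle u,\Phi\rangle\|_2\le\frac{C|u|_A}{\sqrt\tau},\qquad
\sum_j\nu_j^2\le C,\quad\text{where }\nu_j=\frac\tau N\|A^{-1/2}\Phi_j\|+\frac1{\sqrt N}.
\end{equation}

\paragraph{Spectral bounds.} We have $0\preceq\eta\hS\preceq I$, and $y(1-y)^m\le1/(m+1)$ on $[0,1]$. For $0\le m\le\tau$ it follows that
\begin{equation}\label{spec}
\|A^{1/2}(I-\eta\hS)^m\|\le C\sqrt{\frac\tau{m+1}},\qquad\|A^{1/2}(I-\eta\hS)^mJ^*\|\le\frac{C\sqrt\tau}{m+1}.
\end{equation}
Let $h_s(z)=\eta\sum_{k<s}(1-\eta z)^k$. For $s\le\tau$ and $0\le z\le1/\eta$, we have $h_s(z)(1+\tau z)\le2\tau$. Put $\zeta(y)=\tau A^{-1/2}J^*y$ and $\Theta_s=\tau^{-1}h_s(\hS)A^{1/2}$. Then $\|\zeta(y)\|\le\sqrt\tau\|y\|_N$ and $|\Theta_sz|_A\le2\|z\|$. The linearized iterates are $f_s^{\lin}=f_{\PT}+\langle\ell_s,\Phi\rangle$, where
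\begin{equation}\label{ell}
\ell_s=h_s(\hS)J^*(g+w)=u^*-(I-\eta\hS)^su^*+\Theta_s\zeta(\bar g)+\Theta_s\zeta(w).
\end{equation}

\paragraph{Truncation.} We have $\|\zeta(\bar g)\|\le C$ and $\E\|\zeta(w)\|^2\le\sigma^2\sum_j\nu_j^2\le C$. The function $w\mapsto\|\zeta(w)\|$ is convex and $\sqrt{\tau/N}$-Lipschitz in the Euclidean norm. By (F3), $\|\zeta(w)\|\le C$ with probability at least $1-\gamma/8$.

Define $\bar\ell(w)$ by \eqref{ell}, with $\zeta(w)$ replaced by its projection onto the ball of that radius. Then $\bar\ell=\ell$ with probability at least $1-\gamma/8$, and for \emph{every} $w$,
\begin{equation}\label{ellbar}
\|\bar\ell_s\|\le C,\qquad|\bar\ell_s-u^*|_A\le C\sqrt{\tau/(s+1)} .
\end{equation}
For paths $u=(u_s)_{s\le\tau}$, put $\|u\|_\tau=\max_s|u_s|_A$. Let $w^{(j)}$ be $w$ with $w_j$ replaced by an independent copy. Projections are $1$-Lipschitz, so
\begin{equation}\label{ellstab}
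\|\bar\ell(w)-\bar\ell(w^{(j)})\|_\tau\le4\sigma\nu_j .
\end{equation}
By \eqref{design} and \eqref{ellbar}, there is a constant $r$, independent of $C_0$, such that every path within distance $2$ of some $\bar\ell(w)$ belongs to
\[
\mathcal U=\bigl\{u:\ \|u_s\|\le r\text{ and }\|Ju_s-g\|_N\le r/\sqrt{s+1}\text{ for all }s\le\tau\bigr\}.
\]
Since $\kappa\ge n^{-1/2}$ and $C_0\omega\le1$, a large $C_0$ ensures $r\le\sqrt n$. Thus \eqref{smooth} applies.

\subsection{Noise-weighted sums of stable matrices}
The next proof adapts the dyadic argument of \cite{BKZ} to matrices whose stability may fail with small probability.

\begin{lemma}\label{stable}
Let $w_1,\dots,w_N\in[-1,1]$ be independent and centred. Let $M_1,\dots,M_N$ be symmetric $p\times p$ matrices of norm at most one, depending on $w$ and possibly on independent auxiliary variables. Suppose that $\nu_j>0$, $\sum_j\nu_j^2\le1$, and
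\[
\Pr\bigl(\|M_i(w)-M_i(w^{(j)})\|>\nu_j\bigr)\le\alpha\qquad\text{for all }i,j .
\]
Then, for an absolute constant $c$ and all $\xi\ge1$,
\[
\Pr\Bigl(\Bigl\|\sum_iw_iM_i\Bigr\|>c\,\xi\sqrt N\log(2N)\Bigr)\le cN^3(\alpha+pe^{-\xi}).
\]
\end{lemma}

\begin{proof}
Write $\ex(U,a)=\E(\|U\|-a)_+$. Then $\ex(U+U',a+a')\le\ex(U,a)+\ex(U',a')$. Neither a conditional expectation nor multiplication by $w_i$ increases $\ex(\cdot,a)$.

For at most $N$ symmetric martingale differences $D_j$ and positive numbers $b_j$, we claim that
\begin{equation}\label{mart}
\ex\Bigl(\sum_jD_j,\,6\sqrt\xi\|b\|\Bigr)\le2\sum_j\ex(D_j,b_j)+4\sqrt N\|b\|\,pe^{-\xi}.
\end{equation}
To see this, put $D_j'=D_j\min\{1,b_j/\|D_j\|\}$ and $S=\sum_j(D_j'-\E[D_j'\mid\text{past}])$. Then $\E\|\sum_jD_j-S\|\le2\sum_j\ex(D_j,b_j)$. The increments of $S$ are bounded by $2b_j$. Hence $\|S\|\le2\sqrt N\|b\|$ always, and (F4) gives $\Pr(\|S\|>6\sqrt\xi\|b\|)\le2pe^{-\xi}$. This proves \eqref{mart}.

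For $0\le k\le k_*=\lceil\log_2N\rceil$, cut $\{1,\dots,N\}$ into consecutive blocks of length $2^k$, the last possibly shorter. Let $I_k(i)$ be the block containing $i$, and let $\E_I$ integrate out $(w_j)_{j\in I}$. Then
\[
M_i=(M_i-\E_{\{i\}}M_i)+\sum_{k<k_*}\bigl(\E_{I_k(i)}M_i-\E_{I_{k+1}(i)}M_i\bigr)+\E_{\{1,\dots,N\}}M_i .
\]
We multiply by $w_i$, sum over $i$, and treat the three parts separately. Put $\alpha'=\alpha+pe^{-\xi}$.

The hypothesis and Jensen's inequality give $\ex(M_i-\E_{\{j\}}M_i,\nu_j)\le2\alpha$. The first part therefore has $\ex(\cdot,\sqrt N)\le2N\alpha$. By \eqref{mart} with $b_i=1$, the last part has $\ex(\cdot,6\sqrt{\xi N})\le4N\alpha'$.

For the middle part, fix a block $I$ of level $k$, and let $I'$ be the rest of its parent block. If $I'$ is empty, the term vanishes. Otherwise, for $i\in I$, the term is $U_i=\E_I(M_i-\E_{I'}M_i)$. The matrix $M_i-\E_{I'}M_i$ is the sum over $j\in I'$ of the martingale differences $\E_{\{j'\in I':\,j'>j\}}(M_i-\E_{\{j\}}M_i)$. By \eqref{mart},
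\[
\ex\bigl(U_i,6\sqrt\xi\|\nu_{I'}\|\bigr)\le4N\alpha' .
\]
These $U_i$ do not depend on $(w_j)_{j\in I}$, so $(w_iU_i)_{i\in I}$ are martingale differences. A second use of \eqref{mart} gives
\[
\ex\Bigl(\sum_{i\in I}w_iU_i,\ 36\xi\sqrt{|I|}\,\|\nu_{I'}\|\Bigr)\le32\xi N^2\alpha' .
\]
At each level, $\sum_I\sqrt{|I|}\|\nu_{I'}\|\le\sqrt N$ by Cauchy--Schwarz. At most $2N$ blocks in total have $I'\ne\emptyset$. Adding all the bounds gives $\ex(\sum_iw_iM_i,a)\le c'\xi N^3\alpha'$, where $a=c'\xi\sqrt N\log(2N)\ge\xi$ and $c'$ is absolute. Finally, $\Pr(\|U\|>2a)\le\ex(U,a)/a$.
\end{proof}

\subsection{Main results}
\begin{proof}[Proof of Lemma \ref{linlemma}]
\emph{Step 1: a fixed-point equation.} Write $F(u)=(F(u,X_i))_i$, $q(u)=F(u)-Ju$ and $E(u)=Dq(u)$. Both $q$ and $E$ vanish at $0$. By \eqref{smooth} and \eqref{design}, both are $C\kappa$-Lipschitz on the ball of radius $r$. In the variable $u$, iteration \eqref{gd} is
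\[
u_{s+1}=u_s-\eta\bigl(J+E(u_s)\bigr)^*\bigl(F(u_s)-g-w\bigr),\qquad u_0=0 .
\]
This is equivalent to $u=\ell+\Psi_w(u)$, where
\[
\Psi_w(u)_s=-\eta\sum_{k<s}(I-\eta\hS)^{s-1-k}\Bigl[J^*q(u_k)+E(u_k)^*\bigl(F(u_k)-g\bigr)-E(u_k)^*w\Bigr].
\]
The equation determines $u_s$ from earlier terms, so its only solution is the gradient descent path.

Let $u,u'\in\mathcal U$. Since $\kappa\sqrt\tau\le1$,
\[
\|F(u_k)-g\|_N\le\frac C{\sqrt{k+1}},\qquad\|F(u_k)-F(u_k')\|_N\le\frac{C\|u-u'\|_\tau}{\sqrt\tau}.
\]
The middle term in the bracket therefore has norm at most $C\kappa/\sqrt{k+1}$, and changes by at most $C\kappa\|u-u'\|_\tau/\sqrt{k+1}$ when $u$ is replaced by $u'$. Apply \eqref{spec} to the three terms, using respectively
\[
\sum_{k<s}\frac1{s-k}\le\log(e\tau),\qquad\sum_{k<s}\frac1{\sqrt{(s-k)(k+1)}}\le C,\qquad\sum_{k<s}\frac1{\sqrt{s-k}}\le2\sqrt\tau .
\]
We obtain
\begin{align}
\|\Psi_w(u)\|_\tau&\le C\kappa\sqrt\tau\log(e\tau)+C\tau\max_{k<\tau}\|E(u_k)^*w\|,\label{P1}\\
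\|\Psi_w(u)-\Psi_w(u')\|_\tau&\le C\kappa\sqrt\tau\log(e\tau)\|u-u'\|_\tau+C\tau\max_{k<\tau}\|(E(u_k)-E(u_k'))^*w\|,\label{P2}\\
\|\Psi_w(u)-\Psi_{w^{(j)}}(u)\|_\tau&\le C\tau\kappa/N\le C\nu_j.\label{P3}
\end{align}

\emph{Step 2: case \textup{(a)}.} Since $\|w\|_N\le\sigma$, both the size and the Lipschitz constant of $\Psi_w$ on $\mathcal U$ are at most $C\kappa\tau\le C/C_0$. For large $C_0$, the map $\bar\ell+\Psi_w$ is a contraction of the unit ball around $\bar\ell$ into itself. Its fixed point satisfies $\|u-\bar\ell\|_\tau\le C\kappa\tau\le C\sqrt{\omega\tau}$.

Steps 3--5 prove the same bound in case (b), with probability at least $1-\gamma/8$.

\emph{Step 3: curvature along stable paths.} For $\|z\|,\|z'\|\le r$, let
\[
H(z,z')=\frac1N\sum_iw_i\int_0^1\nabla^2F\bigl(z'+t(z-z'),X_i\bigr)\,dt .
\]
Then $(E(z)-E(z'))^*w=H(z,z')(z-z')$.

Choose $C_1$ so that the bounds \eqref{ellstab} and \eqref{P3} add up to at most $C_1\nu_j/2$. Consider random paths that depend on $w$ and on independent auxiliary variables, and that satisfy $\max_s\|u_s\|\le r$. Call such a path \emph{$\alpha$-stable} if, for each $j$, resampling $w_j$ moves it by more than $C_1\nu_j$ in $\|\cdot\|_\tau$ with probability at most $\alpha$.

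Suppose $u$ and $u'$ are $\alpha$-stable. By \eqref{smooth} and \eqref{design}, each integral in $H(u_k,u_k')$ has norm at most $C\kappa$. Resampling $w_j$ changes it by at most $C\kappa\nu_j$, except with probability $2\alpha$. By \eqref{nu}, Lemma \ref{stable} applies after rescaling. A union bound over $k<\tau\le N$ shows that
\begin{equation}\label{good}
\max_{k<\tau}\|H(u_k,u_k')\|\le\frac{C\kappa\,\xi\Lambda}{\sqrt N}
\end{equation}
fails with probability at most $C_2N^4(\alpha+pe^{-\xi})$.

Put $m_*=\lceil\log N\rceil$ and $\xi=C_3\Lambda^2$, with $C_3$ so large that
\begin{equation}\label{xi}
(m_*+2)(1+C_2N^4)^{m_*+1}pe^{-\xi}\le\gamma/8 .
\end{equation}
Call a pair $(u,u')$ \emph{good} if \eqref{good} holds. Since $\tau\le N$, the right side of \eqref{good} multiplied by $\tau$ is at most $C\Lambda^3\kappa\sqrt\tau=C\sqrt{\omega\tau}$. Set $\epsilon=C_4\sqrt{\omega\tau}$ with $C_4$ large. For paths in $\mathcal U$, \eqref{P1} and \eqref{P2} give
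\begin{equation}\label{contr}
\begin{aligned}
\|\Psi_w(u)\|_\tau&\le\epsilon&&\text{if $(u,0)$ is good},\\
\|\Psi_w(u)-\Psi_w(u')\|_\tau&\le\epsilon\|u-u'\|_\tau&&\text{if $(u,u')$ is good}.
\end{aligned}
\end{equation}
None of $C_1,\dots,C_4$ depends on $C_0$, and $\omega\tau\le1/C_0$. We may therefore assume $\epsilon\le1/4$.

\emph{Step 4: the fixed-point iterates are stable.} Let $\Pi$ project each term of a path onto the unit ball of the Hilbert norm $|\cdot|_A$. It is $1$-Lipschitz for $\|\cdot\|_\tau$. Define
\[
u^0(w)=\bar\ell(w),\qquad u^{m+1}(w)=\bar\ell(w)+\Pi\Psi_w\bigl(u^m(w)\bigr).
\]
These paths lie in $\mathcal U$ for every $w$. We claim that $u^m$ is $\alpha_m$-stable, where
\[
\alpha_m+pe^{-\xi}=(1+C_2N^4)^mpe^{-\xi}.
\]
For $m=0$ this is \eqref{ellstab}. Assume it for $m$, and fix $j$.

Regard the replacement of $w_j$ as an auxiliary variable. Then the path $u^m(w^{(j)})$ is also $\alpha_m$-stable. Indeed, it does not depend on $w_j$, and the effect of resampling any other coordinate has the same law as for $u^m(w)$. Outside an event of probability
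\[
\alpha_m+C_2N^4(\alpha_m+pe^{-\xi})=\alpha_{m+1},
\]
the paths $u^m(w)$ and $u^m(w^{(j)})$ thus form a good pair and are within $C_1\nu_j$ of each other. In that case \eqref{ellstab}, \eqref{P3} and \eqref{contr} give
\[
\|u^{m+1}(w)-u^{m+1}(w^{(j)})\|_\tau\le\tfrac12C_1\nu_j+\epsilon C_1\nu_j\le C_1\nu_j .
\]
This proves the claim.

\emph{Step 5: passage to the exact solution.} By Steps 3 and 4 and \eqref{xi}, with probability at least $1-\gamma/8$ all the pairs
\[
(u^0,0),\qquad(u^m,u^{m-1})\ \ (1\le m\le m_*),\qquad(u^{m_*},u^{m_*})
\]
are good. On this event, induction with \eqref{contr} shows for $m\le m_*$ that
\[
\|u^{m+1}-u^m\|_\tau\le4^{-m}\epsilon,\qquad\|\Psi_w(u^m)\|_\tau\le\sum_{k\le m}4^{-k}\epsilon\le\tfrac13 .
\]
In particular $\Pi$ is inactive.

Let $\mathcal B$ be the closed ball of radius $N^{-1/2}$ around $u^{m_*}$. It lies in $\mathcal U$. For $u,u'\in\mathcal B$, \eqref{smooth} gives
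\[
\|H(u_k,u_k')-H(u_k^{m_*},u_k^{m_*})\|\le C\kappa/\sqrt N .
\]
So \eqref{good} holds for all pairs in $\mathcal B$, with a larger constant. By \eqref{P2}, $\Psi_w$ has Lipschitz constant $C\sqrt{\omega\tau}\le1/2$ on $\mathcal B$, for large $C_0$. The map $\bar\ell+\Psi_w$ moves the centre of $\mathcal B$ by at most $4^{-m_*}\epsilon\le N^{-1/2}/2$. It therefore maps $\mathcal B$ into itself, and has a fixed point $u$ within $2\epsilon$ of the centre. Hence $\|u-\bar\ell\|_\tau\le4\epsilon\le C\sqrt{\omega\tau}$.

\emph{Step 6: population error.} In both cases, with total probability at least $1-\gamma$, the design satisfies \eqref{design}, the fixed point above exists, and $\bar\ell=\ell$. The fixed point is then the gradient descent path. By \eqref{smooth}, \eqref{nu} and $\Lambda\ge2$,
\[
\|f_s-f_s^{\lin}\|_2\le\|F(u_s,\cdot)-\langle u_s,\Phi\rangle\|_2+\|\langle u_s-\ell_s,\Phi\rangle\|_2\le C\kappa+C\sqrt\omega\le C\sqrt\omega .\qedhere
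\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
On the event of Step 6, \eqref{ellbar} gives $|\ell_\tau-u^*|_A\le C$. By \eqref{nu},
\[
\|f_\tau^{\lin}-f_{\tgt}\|_2\le C/\sqrt\tau+a_R\le C/\sqrt\tau .
\]
Since $\omega\le1/\tau$, Lemma \ref{linlemma} gives the first claim. If $\lambda_*\le1$, then $\tau_*\ge1/(2\lambda_*)$ and the second claim follows. Otherwise $\tau_*=0$, and the risk is $\|g\|_2^2\le R^2\lambda_*$.
\end{proof}

\section{Lower Bound}
\begin{proof}[Proof of Theorem \ref{lower}]
Take $T=1$ and $d_0=2$, and let $P$ be uniform on $[-1,1]^2$. Consider the block
\[
Z=xW^E+b^\top,\qquad Z'=Z+\mathrm{Attention}(Z),\qquad Z''=Z'+\phi(Z'W_1+b_1^\top)W_2+b_2^\top ,
\]
with output $\langle v,Z''\rangle+b_0$. Set all biases and attention weights to zero. Let $W^E$ have rows $\sqrt n\,\mathbf e_1^\top$ and $\sqrt n\,\mathbf e_2^\top$, and let $W_1=n^{-1/2}\mathbf e_1\mathbf e_1^\top$ and $W_2=\mathbf e_1\mathbf e_3^\top$. Then
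\[
f_{\PT}(x)=\sqrt n(v_1x_1+v_2x_2)+v_3\phi(x_1).
\]
The signal at the activation node is $W_2v=v_3\mathbf e_1$, so $\kappa=n^{-1/2}+|v_3|$. Let $u$ be the coordinate vector of the parameter $(W_1)_{21}$. Then $g(x)=v_3x_2\phi'(x_1)$.

For $j\ge2$, the incoming weights, bias and outgoing weights of hidden unit $j$ are zero. As long as this holds, their gradients vanish, because $\phi(0)=0$ and $(W_2v)_j=0$. They therefore stay zero throughout training. Also, with one token, $Z'$ is affine in $x$ for any attention weights. So every $f_s$ lies in the set $\mathcal F$ of sums of an affine function and a continuous function of one linear form.

This set is invariant under scaling and under adding affine functions. Hence
\[
\|f_s-f_{\tgt}\|_2\ge|v_3|\operatorname{dist}(h,\mathcal F),\qquad h(x)=\phi(x_1)+x_2\phi'(x_1).
\]
It remains to show that this distance, which depends only on $\phi$, is positive.

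Each $f\in\mathcal F$ has a unit vector $a$ with $\nabla\partial_af=0$ as a distribution on the open square. The unit circle is compact, so this property passes to $L^2$ limits. Suppose it holds for $h$. Since $\phi''\ne0$ on $(-1,1)$, the equation $\partial_2\partial_ah=a_1\phi''(x_1)=0$ forces $a_1=0$. Then $\partial_1\partial_ah=a_2\phi''(x_1)=0$ forces $a_2=0$, a contradiction.
\end{proof}

\section{Specific Fine-tuning Settings}
\subsection{Proof of Lemma \ref{head}}
Let $\Gamma_t^l$ be the Jacobian of $\sum_s\pi_s\bar Z_s^L$ with respect to $\bar Z_t^l$. It depends only on the backbone and on $x$, and $\delta_t^l=(\Gamma_t^l)^\top v$. We first show that
\begin{equation}\label{rows}
\sum_t\|\Gamma_t^l\|\le C .
\end{equation}
For linear maps between arrays with blocks $U_{st}$, the norm $\max_s\sum_t\|U_{st}\|$ is submultiplicative. It is therefore enough to bound it for the Jacobian of each node. All nodes except attention act row by row, and for them the bound follows from the proof of Lemma \ref{net}. An attention row $O_s=\sum_t\mathsf p_{st}\bar V_t$ has
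\[
\frac{\partial O_s}{\partial\bar V_t}=\mathsf p_{st}I,\qquad
\frac{\partial O_s}{\partial\bar K_t}=\mathsf p_{st}(\bar V_t-O_s)\bar Q_s^\top,\qquad
\frac{\partial O_s}{\partial\bar Q_s}=\sum_t\mathsf p_{st}(\bar V_t-O_s)\bar K_t^\top .
\]
All rows are bounded and $\sum_t\mathsf p_{st}=1$, which proves \eqref{rows}.

Each coordinate of $\delta_t^l$ is a centred Gaussian with standard deviation at most $\sigma_v\|\Gamma_t^l\|/\sqrt n$. Since $\Lambda\ge\log n$,
\[
\bigl(\E_v\|\delta_t^l\|_\infty^\Lambda\bigr)^{1/\Lambda}\le n^{1/\Lambda}\sigma_v\sqrt{\Lambda/n}\,\|\Gamma_t^l\|\le e\sigma_v\sqrt{\Lambda/n}\,\|\Gamma_t^l\| .
\]
Minkowski's inequality and \eqref{rows} give $\E_v\kappa(\theta^\circ,x)^\Lambda\le(C\sqrt{\Lambda/n})^\Lambda$ for every $x$. By Fubini's theorem and Markov's inequality, $\|\kappa(\theta^\circ,\cdot)\|_{L^\Lambda(P)}\le C\sqrt{\Lambda/n}$, except with probability $e^{-\Lambda}$.

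Gaussian concentration gives $\|v\|\le2\sigma_v$, except with probability $e^{-n/2}$. On that event \eqref{two} yields
\[
\kappa(\theta_{\PT},x)\le\bigl(1+C\sqrt n\,\|\theta_{\PT}-\theta^\circ\|_\star\bigr)\kappa(\theta^\circ,x),
\]
and the lemma follows. \qed

\subsection{Proof of Lemma \ref{transfer}}
Write $S=S_\K$ and $S'=S_{\K_{\PT}}$, with eigenvalues $\lambda_j$ and $\lambda_j'$. In $L^2(P)$ we have $g=S^{1/2}h$ for some $\|h\|_2\le R$. The function $S'^{1/2}h$ equals $\langle u,\Phi\rangle$ for some $\|u\|\le R$. The inequality $\|S^{1/2}-S'^{1/2}\|\le\|S-S'\|^{1/2}$ for positive operators gives $a_R^2\le R^2\Delta$.

Let $\lambda$ be the maximum in the statement, and let $k$ be the number of $\lambda_j$ exceeding $\lambda$. Then $k\lambda\le\sum_j\min\{\lambda_j,\lambda\}\le N\lambda^2$ and $\lambda\le N\lambda^2$. By Weyl's inequality,
\[
\sum_j\min\{\lambda_j',\lambda\}\le k\lambda+\tr S'-\sum_{j\le k}\lambda_j'\le\sum_j\min\{\lambda_j,\lambda\}+(k+1)\Delta\le3N\lambda^2 .
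\]
Hence $\sum_j\min\{\lambda_j',3\lambda\}\le N(3\lambda)^2$. \qed

\subsection{Proof of Corollary \ref{stat}}
An $m\times m'$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt{m'}+t$ with probability at least $1-e^{-t^2/2}$. So, for a large constant $B$, the event $\mathcal E_n=\{\|\theta^\circ\|_\star\le B-1\}$ has probability tending to one. Let $\Phi^\circ$ and $\K^\circ$ be the features and kernel at $\theta^\circ$. On $\mathcal E_n$ we have $|\K^\circ|\le G^2$. Therefore $|\K|\le G^2$ and $\sup|g|\le GR$, and we use $GR$ in place of $R$ in \eqref{lam}.

\paragraph{The stationary kernel is Lipschitz.} Apply \eqref{two} with $\theta=\theta'=\theta^\circ$. The arrays $\chi^l$ do not depend on the head, so
\[
\E_v\|\chi_t^l\odot\delta_t^l\|\le\sigma_vn^{-1/2}|\chi^l|\,\|\Gamma_t^l\|\le C|x-x'|\,\|\Gamma_t^l\|
\]
for every backbone of norm at most $B$. By \eqref{rows}, $\E[\mathbf 1_{\mathcal E_n}\|\Phi^\circ(x)-\Phi^\circ(x')\|]\le C|x-x'|$. Fatou's lemma gives
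\begin{equation}\label{lip}
\|\K(\cdot,x)-\K(\cdot,x')\|_{\mathcal H}\le C|x-x'| .
\end{equation}

\paragraph{The risk bound.} By bounded convergence, $\K^\circ\to\K$ in probability in $L^2(P\otimes P)$, and on the diagonal in $L^1(P)$. By \eqref{two} and Lemma \ref{head}, with probability tending to one,
\[
\bigl(\E_X\|\Phi(X)-\Phi^\circ(X)\|^2\bigr)^{1/2}\le C\sqrt\Lambda\,\|\theta_{\PT}-\theta^\circ\|_\star .
\]
For fixed $N$ and $\gamma$ we have $\Lambda=\mathcal O(\log n)$, so the right side tends to zero in probability. Hence $\Delta\to0$ in probability, and Lemma \ref{head} gives $\kappa\to0$ in probability. For large $n$, with probability at least $1-\gamma$, both are at most $1/N$ and $\|\theta_{\PT}\|_\star\le B$. Theorem \ref{main} and Lemma \ref{transfer} then give the first claim.

\paragraph{The critical radius.} The set $\mathcal X$ has a $t$-net $x_1,\dots,x_k$ for $|\cdot|$ with $k\le(1+2B/t)^d$. The tail $\sum_{j>k}\lambda_j$ is the least mean squared distance from $\K(\cdot,X)$ to a subspace of $\mathcal H$ of dimension at most $k$. Taking the span of the $\K(\cdot,x_i)$ and using \eqref{lip}, we get $\sum_{j>k}\lambda_j\le Ct^2$.

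For $\lambda\le1$, choose $t=\lambda^{1/(d+2)}$. Then
\[
\sum_j\min\{\lambda_j,\lambda\}\le k\lambda+Ct^2\le C_d\lambda^{2/(d+2)} .
\]
The final bound also holds for $\lambda>1$, because $\tr S_\K\le G^2$. It is at most $N\lambda^2$ once $\lambda\ge(C_d/N)^{(d+2)/(2d+2)}$, and $\frac{d+2}{2d+2}=\frac12+\frac1{2d+2}$. \qed

\subsection{Proof of Corollary \ref{hold}}
Condition on the training sample. For a checkpoint $s$, put $h=\tilde f_s-f_{\tgt}$, so that $|h|\le2R$. The excess loss at a validation point is $V=h(X)^2-2h(X)w$. It satisfies $\E V=\|h\|_2^2$, $|V|\le C$ and $\E V^2\le C\,\E V$. By (F1) and a union bound over at most $2+\log_2N$ checkpoints, with probability at least $1-\gamma$,
\[
\|\tilde f_{\widehat\tau}-f_{\tgt}\|_2^2\le3\min_s\|\tilde f_s-f_{\tgt}\|_2^2+C\,\frac{\log\log(8N)+\log(e/\gamma)}N .
\]
Clipping does not increase the risk, because $|g|\le R$. Some checkpoint lies in $[\tau_*/2,\tau_*]$. By Theorem \ref{main}, its risk is at most $C\lambda_*$ with probability at least $1-\gamma$. \qed

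\end{document}
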